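\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Decentralized gradient descent without strong convexity]
{On the exact stepsize condition and convergence rate of decentralized gradient descent without strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the decentralized gradient descent
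$$
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha(t)\nabla f_i(x_i(t))
$$
for smooth costs and a non-summable stepsize decreasing to zero, assuming neither strong convexity nor bounded gradients. On every network, the iterates converge for all convex local costs if and only if $\sum\alpha(t)^3<\infty$. For any other stepsize there are $C^\infty$ convex costs with a compact solution set on which the iterates oscillate from every initial point. When $\alpha(t)^2\log t\to0$, the worst-case error of the last iterate has the exact order $\sum_{t<T}\alpha(t)^3/\sum_{t<T}\alpha(t)$. We deduce which rates are attainable without knowing the stopping time, and $T^{-2/3}$ is not among them. If only the total cost is convex, the exact condition becomes $\sum\alpha(t)^2<\infty$ and the barrier moves to $T^{-1/2}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
In control, signal processing and machine learning, a network of agents often has to minimize an objective of which each agent knows one piece, using only messages between neighbors. The standard model is
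\begin{equation}\label{prob}
\min_{x\in\R^d} f(x):=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
and its basic solver is the decentralized gradient descent (DGD) of Nedi\'c and Ozdaglar \cite{NO},
\begin{equation}\label{dgd}
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha(t)\nabla f_i(x_i(t)).
\end{equation}
A constant stepsize leaves a bias \cite{NO,YLY}, so one lets $\alpha(t)$ tend to zero. We ask how fast it has to do so, and what accuracy each choice delivers.

The classical requirement is $\sum\alpha(t)=\infty$ and $\sum\alpha(t)^2<\infty$. For convex costs with bounded subgradients it makes the iterates converge to a minimizer \cite{RNV,NOl}. For $\alpha(t)=1/\sqrt t$, Nedi\'c--Olshevsky \cite{NOl} and Zeng--Yin \cite{ZY} bounded an ergodic error by $O(\log T/\sqrt T)$. Wang--Ren \cite{WR} showed that the agents can approach optimality without square summability. For smooth convex costs, Jakoveti\'c--Xavier--Moura \cite{JXM} proved the lower bound $\Omega(T^{-2/3})$ for polynomially decaying stepsizes. The analysis of Koloskova et al.\ \cite{KLBJS} attains $O(T^{-2/3})$ for an average of the iterates, with a constant stepsize tuned to the stopping time $T$.

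Our starting point is the work of Choi--Kim \cite{CK}, who removed both the gradient bound and the convexity of the local costs. For a strongly convex total cost and $\alpha(t)=a/(t+w)^p$ with suitable $a$ and $w$, they proved that the iterates are bounded and converge at the rate $O(t^{-p})$ for every $0<p\le1$. Their admissible range of $\alpha(0)$ shrinks to nothing with the strong convexity constant, and they showed by an example that this is unavoidable. Their argument therefore does not tell which stepsizes work for a merely convex total cost, or whether convexity of the local costs matters there.

In this work we answer these questions on every network. For convex local costs, the exact condition for boundedness, for convergence, and for the rate of centralized gradient descent is
\[
\sum_t\alpha(t)^3<\infty .
\]
For non-convex local costs with a convex average, it is $\sum\alpha(t)^2<\infty$. Thus $a/(t+w)^p$ is admissible exactly when $p>1/3$ in the first case and $p>1/2$ in the second. We also find the worst-case error of the last iterate for convex local costs, and we characterize in both cases the rates that one stepsize sequence can guarantee at all times. Table \ref{tab} compares these results with earlier ones.

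\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
 & Cost & Stepsize & Conclusion\\\hline
\cite{RNV,NOl} & C, BG & $\sum\alpha(t)^2<\infty$ & iterates converge\\\hline
\cite{NOl,ZY} & C, BG & $t^{-1/2}$ & ergodic error $O(T^{-1/2}\log T)$\\\hline
\cite{JXM} & C, smooth & $t^{-p}$ & error $\Omega(T^{-2/3})$\\\hline
\cite{KLBJS} & C, smooth & constant, tuned to $T$ & ergodic error $O(T^{-2/3})$\\\hline
\cite{CK} & TSC, smooth & $a/(t+w)^p$ & $|x_i(T)-x_*|=O(T^{-p})$\\\hline
This work & C, smooth & non-increasing & iterates converge iff $\sum\alpha(t)^3<\infty$\\\hline
This work & C, smooth & also $\alpha(t)^2\log t\to0$ & last iterate error $\Theta(\sum\alpha^3/\sum\alpha)$\\\hline
This work & TC, smooth & non-increasing & iterates converge iff $\sum\alpha(t)^2<\infty$\\\hline
\end{tabular}
\vspace{0.1cm}
\caption{Results for DGD and its close variants. C: every $f_i$ is convex. TC and TSC: only the total cost is convex, respectively strongly convex. BG: bounded (sub)gradients. Errors are measured by $f-\min f$.}\label{tab}
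\end{table}

Several ingredients come from earlier work. For smooth convex functions, evaluating gradients at points displaced by $O(\alpha)$ costs only $O(\alpha^2)$ in function value. This is an inexact oracle in the sense of \cite{DGN}, and the same effect underlies \cite{KLBJS}. Cube summability is also a known sufficient condition in the analysis of random reshuffling \cite{LMQ}. The sufficiency of our conditions is accordingly the easy part. The main contributions are their necessity and the matching bounds for the last iterate. For the upper bound we use the moving reference points of Zamani--Glineur \cite{ZG}. We avoid the logarithm that this method usually loses by building the leading part of the disagreement into the cost, an idea related to the shifted reference points of \cite{MKR}. The oscillating example uses a selection argument in the spirit of hierarchical minimization \cite{Ca}. Its faces of alternating slope recall the counterexample of Cominetti--Roshchina--Williamson \cite{CRW} for under-relaxed cyclic projections. There the relaxation parameters are adapted to the sets, whereas here the stepsize is prescribed.

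Section \ref{sec2} contains the assumptions and the main results, and Section \ref{sec3} the basic sequential estimates. Section \ref{sec4} treats boundedness and convergence for convex local costs, together with the examples showing sharpness. Section \ref{sec5} bounds the error of the last iterate. Section \ref{sec6} handles non-convex local costs and completes the proofs of the main results.

We write $|\cdot|$ for the Euclidean norm. For $\bx=(x_1,\dots,x_m)\in(\R^d)^m$ we use the normalized norm $\|\bx\|^2=\frac1m\sum_i|x_i|^2$, the mean $\bar x=\frac1m\sum_ix_i$, and $\bar\bx=(\bar x,\dots,\bar x)$. Matrices of size $m\times m$ act on the agent index, and $J=\frac1m\mathbf 1\mathbf 1^T$.

\section{Preliminaries and Main Results}\label{sec2}
The following assumptions are in force throughout the paper.

\begin{ass}\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz for some $L>0$. The total cost $f$ is convex, and its set of minimizers $S$ is nonempty. We put $f_*=\min f$.
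\end{ass}

\begin{ass}\label{a2}
We have $m\ge2$, the matrix $W=(w_{ij})$ is nonnegative and doubly stochastic, and the spectral norm $\beta$ of $W-J$ is less than $1$.
\end{ass}

The last condition holds when the communication graph is connected and all $w_{ii}$ are positive; see \cite[Lemma 2.1]{CK}. Symmetry of $W$ is not required.

\begin{ass}\label{a3}
The stepsize is positive and non-increasing, $\alpha(t)\to0$, and $\sum_{t\ge0}\alpha(t)=\infty$.
\end{ass}

\subsection{Main results}
We consider two classes of costs, indexed by their critical exponents. The class $\cF_2$ consists of all $(f_1,\dots,f_m)$, in any dimension, that satisfy Assumption \ref{a1}. The class $\cF_3\subset\cF_2$ consists of those for which every $f_i$ is convex. We set
\[
A_q(T)=\sum_{t=0}^{T-1}\alpha(t)^q .
\]
Fix $L,R,D>0$. For $q\in\{2,3\}$ the worst-case error of the last iterate is
\[
\cE_q(T)=\sup\ \max_{1\le i\le m}\big(f(x_i(T))-f_*\big).
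\]
The supremum runs over all $L$-smooth costs in $\cF_q$ and all initial points for which some $x_*\in S$ satisfies
\begin{equation}\label{RD}
\max_i|x_i(0)-x_*|\le R,\qquad \max_i|\nabla f_i(x_*)|\le D .
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $L,R,D,W$ and the stepsize sequence. They do not depend on $T$ or on the dimension.

Under Assumption \ref{a3}, centralized gradient descent on $f$ always converges, with error $O(1/A_1(T))$. The first theorem says when DGD does the same.

\begin{thm}\label{main1}
Fix $W$ and the stepsize, and let $q\in\{2,3\}$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\sum_t\alpha(t)^q<\infty$.
\item For all costs in $\cF_q$ and all initial points, the sequences $x_i(t)$ converge to a common point of $S$.
\item For all costs in $\cF_q$ and all initial points, the sequences $x_i(t)$ are bounded.
\item $\cE_q(T)=O(1/A_1(T))$.
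\end{enumerate}
\end{thm}

The next theorem describes the error on both sides of the threshold.

\begin{thm}\label{main2}
For all $T\ge2$ we have
\begin{equation}\label{rate3}
c\,\frac{A_3(T)}{A_1(T)}\le\cE_3(T)\le C\,\frac{A_3(T)}{A_1(T)},
\end{equation}
where for the upper bound we assume $\alpha(t)^2\log t\to0$. Moreover,
\begin{equation}\label{rate2}
c\,\frac{e^{cA_2(T)}}{A_1(T)}\le\cE_2(T)\le C\,\frac{e^{CA_2(T)}}{A_1(T)} .
\end{equation}
The lower bounds hold already in dimension $2$ and $1$, respectively.
\end{thm}

For $\alpha(t)=a/(t+w)^p$ with any $a,w>0$, the estimate \eqref{rate3} reads
\[
\cE_3(T)\asymp
\begin{cases}
T^{-2p}&\text{if }0<p<1/3,\\
T^{-2/3}\log T&\text{if }p=1/3,\\
T^{p-1}&\text{if }1/3<p<1,\\
1/\log T&\text{if }p=1.
\end{cases}
\]
For $p<1/2$, in contrast, $\cE_2(T)$ grows faster than every power of $T$. Theorem \ref{main2} also determines what the best choice of stepsize can achieve.

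\begin{cor}\label{cor}
Let $q\in\{2,3\}$ and let $\omega(T)$ be positive and non-decreasing. There is a stepsize satisfying Assumption \ref{a3} with $\cE_q(T)=O\big(\omega(T)\,T^{-1+1/q}\big)$ if and only if
\[
\sum_{T\ge1}\frac1{T\,\omega(T)^q}<\infty .
\]
\end{cor}

For convex local costs, the rate $T^{-2/3}(\log T)^{b}$ is thus attainable exactly when $b>1/3$. In particular, the rate $T^{-2/3}$ of \cite{JXM,KLBJS} cannot be guaranteed at all times. For non-convex local costs, $T^{-1/2}(\log T)^b$ is attainable exactly when $b>1/2$.

One might expect that the failure of convergence is caused by an unbounded solution set, limited regularity, or a special initial point. The last theorem excludes all three explanations.

\begin{thm}\label{main3}
Suppose that $\sum_t\alpha(t)^3=\infty$, and let $m\ge2$. There are convex functions $f_1,\dots,f_m\in C^\infty(\R^3)$, with bounded derivatives of every positive order and with compact $S$, that have the following property. For every $W$ satisfying Assumption \ref{a2}, every initial point and every $i$, we have $\dist(x_i(t),S)\to0$, but $x_i(t)$ does not converge.
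\end{thm}

\begin{rem}
Monotonicity of the stepsize is a real restriction. Inserting zero steps turns \eqref{dgd} into a method with several communication rounds per gradient, as in \cite{BBKW}, and our lower bounds do not cover such methods.
\end{rem}

\section{Sequential Estimates}\label{sec3}
Put
\[
\gamma=\frac{1+\beta}2,\qquad\delta(t)=\alpha(t)-\alpha(t+1),
\]
and choose $t_0\ge1$ with $L\alpha(t_0)\le(1-\beta)/4$. Let $x_*$ be as in \eqref{RD}. From \eqref{dgd},
\begin{equation}\label{crude}
\max_i|x_i(t+1)-x_*|\le(1+L\alpha(t))\max_i|x_i(t)-x_*|+D\alpha(t).
\end{equation}
Hence any fixed number of initial steps affects only the constants.

In Sections \ref{sec3}--\ref{sec5} every $f_i$ is convex. Define
\[
h_i(x)=f_i(x)-f_i(x_*)-\langle\nabla f_i(x_*),x-x_*\rangle .
\]
These functions are nonnegative, convex and $L$-smooth, and their average is $f-f_*$. A nonnegative $L$-smooth function $h$ satisfies $|\nabla h|^2\le2Lh$, so $\sqrt h$ is $\sqrt{L/2}$-Lipschitz.

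The vector $\bg_*=(\nabla f_i(x_*))_i$ has mean zero. Since $\beta<1$, there is a unique $\bv$ of mean zero with
\[
(I-W)\bv=-\bg_*,
\]
and $\|\bv\|\le D/(1-\beta)$. To first order, agent $i$ sits at $\bar x(t)+\alpha(t)v_i$. We therefore introduce the shifted cost
\[
\phi_a(x)=\frac1m\sum_{i=1}^m h_i(x+av_i),\qquad a\ge0 .
\]
It is convex in $x$, and $\phi_0=f-f_*$. With $\kappa=\sqrt{L/2}\,\|\bv\|$, the triangle inequality gives
\begin{equation}\label{shift}
\Big|\sqrt{\phi_a(x)}-\sqrt{\phi_b(x)}\Big|\le\kappa|a-b|,
\qquad\text{and so}\qquad \phi_a\le\kappa^2a^2\ \text{ on }S .
\end{equation}
We follow the quantities
\[
\br(t)=\bx(t)-\bar\bx(t)-\alpha(t)\bv,\qquad\rho(t)=\|\br(t)\|,\qquad P(t)=\phi_{\alpha(t)}(\bar x(t+1)).
\]

\begin{lem}\label{lem1}
For $t\ge t_0$ and $z\in\R^d$ we have
\begin{align}
\rho(t+1)&\le\gamma\rho(t)+\alpha(t)\sqrt{8LP(t)}+\|\bv\|\delta(t),\label{rho}\\
P(t)&\le\phi_{\alpha(t)}(z)+\frac{|\bar x(t)-z|^2-|\bar x(t+1)-z|^2}{2\alpha(t)}+\frac L2\rho(t)^2.\label{three}
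\end{align}
\end{lem}

\begin{proof}
We omit the argument $t$ and mark time $t+1$ by a plus sign. Let $\bg=(\nabla h_i(x_i))_i$. Since $W\bv=\bv+\bg_*$, the scheme \eqref{dgd} becomes
\[
\bar x^+=\bar x-\alpha\bar g,\qquad \br^+=W\br-\alpha(I-J)\bg+\delta\bv .
\]
Comparing $\nabla h_i$ at $x_i$ and at $\bar x^++\alpha v_i$, we get $\|\bg\|\le\sqrt{2LP}+L\rho+L\alpha\|\bg\|$. As $L\alpha\le1/2$, this gives $\|\bg\|\le\sqrt{8LP}+2L\rho$. Now \eqref{rho} follows from $\|W\br\|\le\beta\rho$ and $\beta+2L\alpha\le\gamma$.

Smoothness and convexity of $h_i$, both used at the point $x_i$, give
\[
h_i(\bar x^++\alpha v_i)\le h_i(z+\alpha v_i)+\langle g_i,\bar x^+-z\rangle+\frac L2|\bar x^+-\bar x-r_i|^2 .
\]
We average over $i$ and use $\bar r=0$ to obtain
\[
P\le\phi_\alpha(z)+\langle\bar g,\bar x^+-z\rangle+\frac L2|\bar x^+-\bar x|^2+\frac L2\rho^2 .
\]
Since $2\alpha\langle\bar g,\bar x^+-z\rangle=|\bar x-z|^2-|\bar x^+-z|^2-|\bar x^+-\bar x|^2$ and $L\alpha\le1$, we arrive at \eqref{three}.
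\end{proof}

The two estimates combine into one Lyapunov inequality.

\begin{lem}\label{lem2}
There are constants $K_1,K>0$, depending only on $L,D,\beta$, such that
\[
U_z(t)=\tfrac12|\bar x(t)-z|^2+K_1\alpha(t)\rho(t)^2+K\alpha(t)^3
\]
satisfies, for all $t\ge t_0$ and $z\in\R^d$,
\begin{equation}\label{lyap}
U_z(t+1)\le U_z(t)+\alpha(t)\Big[\phi_{\alpha(t)}(z)-\big(1-K\alpha(t)^2\big)P(t)-\rho(t)^2\Big].
\end{equation}
\end{lem}

\begin{proof}
Squaring \eqref{rho} with the inequality $(\gamma\rho+b)^2\le\gamma\rho^2+b^2/(1-\gamma)$ gives
\[
\rho(t+1)^2\le\gamma\rho^2+K_0(\alpha^2P+\delta^2)
\]
for some $K_0=K_0(L,D,\beta)$. Take $K_1=(1+L/2)/(1-\gamma)$ and $K=K_0K_1$. Since $\alpha(t+1)\le\alpha$ and $\alpha\delta^2\le\alpha^3-\alpha(t+1)^3$, the sum of the last two terms of $U_z$ increases by at most $K\alpha^3P-(1+L/2)\alpha\rho^2$. Adding $\alpha$ times \eqref{three} proves \eqref{lyap}.
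\end{proof}

We enlarge $t_0$ so that also $K\alpha(t_0)^2\le1/2$.

\section{Uniform boundedness and convergence of the iterates}\label{sec4}
We first prove that cube summability is sufficient.

\begin{thm}\label{conv}
For costs in $\cF_3$ and $t\ge1$ we have
\begin{equation}\label{radius}
|\bar x(t)-x_*|^2\le CA_3(t).
\end{equation}
If $\sum\alpha(t)^3<\infty$, then all $x_i(t)$ converge to a common point of $S$.
\end{thm}

\begin{proof}
For $z\in S$ and $t\ge t_0$, the estimates \eqref{shift} and \eqref{lyap} give
\[
U_z(t+1)+\alpha(t)\big(\tfrac12P(t)+\rho(t)^2\big)\le U_z(t)+\kappa^2\alpha(t)^3 .
\]
Summing with $z=x_*$, and using \eqref{crude} and $A_3(t)\ge\alpha(0)^3$, we get \eqref{radius}.

Now let $\sum\alpha(t)^3<\infty$. Then $U_z(t)$ converges and $\sum\alpha(t)(P(t)+\rho(t)^2)<\infty$. In particular $\alpha(t)\rho(t)^2\to0$, so $|\bar x(t)-z|$ converges for each $z\in S$. Since $\sum\alpha(t)=\infty$, we have $\liminf P(t)=0$. By \eqref{shift}, the bounded sequence $\bar x(t)$ then has a cluster point $z\in S$, and it must converge to this point. Finally, $P(t)$ is bounded, so \eqref{rho} gives $\rho(t)\to0$ and $x_i(t)-\bar x(t)\to0$.
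\end{proof}

\subsection{Sharpness of the condition of Theorem \ref{conv}}\label{sec41}
The examples are built from a valley with a flat floor, which widens in one direction. Disagreement keeps the agents on its sides, where they are pushed toward the wider end by a force of order $\alpha(t)^2$.

Let $\psi(r)=\int\max(r,u)b(u)\,du$, where $b$ is a smooth probability density supported in $[1/2,1]$. This function is smooth and convex, with $0\le\psi'\le1$ and $\psi(r)\ge r$. It is constant for $r\le1/2$ and equals $r$ for $r\ge1$. Define
\[
Q(\xi,y)=\psi\big(\sqrt{\xi^2+y^2}\big)-y,\qquad(\xi,y)\in\R^2 .
\]
Then $Q$ is nonnegative, convex and $C^\infty$, and its derivatives of every positive order are bounded. Let $L_0$ be its smoothness constant. Everywhere we have
\begin{equation}\label{Q1}
\partial_yQ\le0,\qquad|\partial_\xi Q|\le2|\xi|,
\end{equation}
and for $y\ge1$,
\begin{equation}\label{Q2}
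Q=\frac{\xi^2}{\sqrt{\xi^2+y^2}+y},\qquad-\partial_yQ\ge\frac{\xi^2}{2(\xi^2+y^2)} .
\end{equation}

Let $\sigma=(1,-1,0,\dots,0)\in\R^m$. Fix $0<\ep\le\min\{1/2,D\}$ with $\ep(L_0+1/\alpha(0))\le L$. For $Y\ge1$ and $0\le\lambda\le\ep/\alpha(0)$, consider
\begin{equation}\label{ex}
f_i(\xi,y)=\ep Y^2Q\Big(\frac\xi Y,\,2+\frac yY\Big)+\ep\sigma_i\xi+\frac\lambda2y^2,\qquad x_i(0)=0 .
\end{equation}
These costs are convex and $L$-smooth, $f_*=0$, and \eqref{RD} holds with $x_*=0$.

\begin{prop}\label{lower3}
\mbox{}
\begin{enumerate}[\rm(i)]
\item If $\sum\alpha(t)^3=\infty$, the iterates for \eqref{ex} with $Y=1$ and $\lambda=0$ are unbounded.
\item For $T\ge2$ we have $\cE_3(T)\ge cA_3(T)/A_1(T)$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $x_i=(\xi_i,y_i)$ and $\Xi(t)=\max_i|\xi_i(t)|$. The update of $\xi_1$ and \eqref{Q1} show that
\[
\ep\alpha(t)\le\Xi(t+1)+(1+2\ep\alpha(0))\,\Xi(t).
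\]
So one of $\Xi(t)$ and $\Xi(t+1)$ is at least $c\alpha(t)$. Consequently, for $T\ge2$,
\begin{equation}\label{dis}
\sum_{t<T}\alpha(t)\min\{\Xi(t),1\}^2\ge c\sum_{t=0}^{T-2}\alpha(t+1)\alpha(t)^2\ge cA_3(T),
\end{equation}
with $c$ independent of $Y$ and $\lambda$. The second coordinates satisfy
\[
y_i(t+1)=\sum_jw_{ij}y_j(t)-\lambda\alpha(t)y_i(t)+\alpha(t)F_i(t),
\]
where $F_i=-\ep Y(\partial_yQ)(\xi_i/Y,2+y_i/Y)\ge0$. Put $N(T)=\sum_{t<T}\alpha(t)\sum_iF_i(t)$.

(i) In this case $y_i(t)\ge0$ and $\bar y(T)=N(T)/m$. If the iterates were bounded, \eqref{Q2} would bound $F_i$ from below by a fixed positive multiple of $\xi_i^2$. Then \eqref{dis} would give $\bar y(T)\to\infty$, a contradiction.

(ii) Choose $Y=\max\{1,\sqrt{A_3(T)}\}$ and $\lambda=\ep/A_1(T)$. Then $\prod_{t<T}(1-\lambda\alpha(t))\ge1/2$ and $\prod_{t<T}(1+\lambda\alpha(t))\le2$. Hence
\[
\bar y(T)\ge\frac{N(T)}{2m},\qquad\max_{i,\ t\le T}|y_i(t)|\le2N(T).
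\]
If $N(T)\le Y/2$, then $2+y_i(t)/Y\in[1,3]$ for $t\le T$, and \eqref{Q2} gives
\[
F_i\ge\frac{\ep Y\xi_i^2}{2(\xi_i^2+9Y^2)}\ge\frac{\ep\min\{|\xi_i|,1\}^2}{20Y}.
\]
By \eqref{dis} it follows that $N(T)\ge cA_3(T)/Y$. Thus in every case
\[
N(T)\ge\min\{Y/2,\ cA_3(T)/Y\}\ge c\sqrt{A_3(T)} .
\]
We conclude that $\max_if(x_i(T))\ge f(\bar x(T))\ge\frac\lambda2\bar y(T)^2\ge cA_3(T)/A_1(T)$.
\end{proof}

\subsection{Oscillation near a compact solution set}
When $\sum\alpha(t)^3=\infty$, the drift seen above is strong enough to select among the minimizers.

\begin{prop}\label{select}
Suppose that $\sum\alpha(t)^3=\infty$. Let $Z\subset S$ be nonempty, compact and convex, and let $\Phi\ge0$. Assume that $\phi_a\le\Phi a^2$ on $Z$ for all $a>0$, and that
\begin{equation}\label{sel}
\liminf_{a\to0^+,\ x\to z'}a^{-2}\phi_a(x)>\Phi\qquad\text{for every }z'\notin Z .
\end{equation}
Then $\dist(\bar x(t),Z)\to0$ for every initial point. If $S$ is compact, the hypotheses hold for $Z=S$ and $\Phi=\kappa^2$.
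\end{prop}

\begin{proof}
Fix $\varepsilon>0$. By \eqref{sel} and compactness there is $b>0$ such that, for all small $a$, we have $\phi_a(x)\ge(\Phi+2b)a^2$ whenever $\dist(x,Z)=\varepsilon$. This extends to $\dist(x,Z)\ge\varepsilon$ by convexity along the segment from $x$ to its projection onto $Z$.

Let $U=\min_{z\in Z}U_z$ and let $t$ be large. If $\dist(\bar x(t+1),Z)\ge\varepsilon$ or $\rho(t)\ge1$, then \eqref{lyap} gives
\[
U(t+1)\le U(t)-b\alpha(t)^3 .
\]
Otherwise $P(t)$ and, by \eqref{rho}, $\rho(t+1)$ are bounded independently of $t$, and so $U(t+1)\le\varepsilon^2$. The first alternative cannot hold forever, because $U\ge0$ and $\sum\alpha(t)^3=\infty$. Once the second has occurred, $U$ stays at most $\varepsilon^2$. This proves the convergence. The last assertion follows from \eqref{shift}.
\end{proof}

We now arrange that the selected point is the highest corner of a polygon. An arbitrarily small change of the costs can move this corner to the opposite side.

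\begin{proof}[Proof of Theorem \ref{main3}]
Write $x=(\xi,y,\eta)\in\R^3$. Let $\chi\ge0$ be a smooth convex function on $\R$ that vanishes exactly on $(-\infty,0]$ and has $\chi''$ compactly supported. For $k\ge1$ put
\[
\ell_k(y,\eta)=y-3-4^{-k}\big(2+(-1)^k\eta\big),\qquad
\Omega_k=\{(y,\eta):\ y\ge2,\ |\eta|\le1,\ \ell_k\le0\}.
\]
The polygons $\Omega_k$ decrease to $[2,3]\times[-1,1]$. On $\Omega_k$ the coordinate $y$ has its maximum $y^{(k)}=3+3\cdot4^{-k}$ at a single point, where $\eta=(-1)^k$. We shall choose $\lambda_1=1$ and $0<\lambda_{k+1}\le\lambda_k/2$. Define
\[
f_i^{(k)}(x)=Q(\xi,y)+\sigma_i\xi+\chi(2-y)+\chi(\eta-1)+\chi(-\eta-1)+\sum_{j=1}^k\lambda_j\chi(\ell_j(y,\eta)),
\]
and let $f_i=\lim_{k\to\infty}f_i^{(k)}$. All these functions are convex and $C^\infty$. Their derivatives of each positive order are bounded uniformly in $k$ and in the choice of the $\lambda_j$. Let $L'$ be a common smoothness constant. The solution set is $\{0\}\times\Omega_k$ at stage $k$, and $\{0\}\times[2,3]\times[-1,1]$ in the limit.

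\smallskip
\noindent\emph{Step 1. At stage $k$, the mean $\bar x(t)$ converges to $z^{(k)}=(0,y^{(k)},(-1)^k)$ for every $W$ and every initial point.}

Here $h_i=f_i^{(k)}-\sigma_i\xi$ and $v_i=(\nu_i,0,0)$, where $\sum_i\nu_i=0$ and $\bv\ne0$. By \eqref{Q2} we have $\phi_a(z^{(k)})\le\Phi a^2$ with $\Phi=\|\bv\|^2/(2y^{(k)})$. If $z'$ is not a minimizer, the lower limit in \eqref{sel} is infinite. If $z'=(0,y',\eta')$ is a minimizer other than $z^{(k)}$, then $2\le y'<y^{(k)}$. As $a\to0$ and $x\to z'$, formula \eqref{Q2} gives
\[
\phi_a(x)\ge\frac{\frac1m\sum_i(\xi+a\nu_i)^2}{2y'+o(1)}\ge\frac{a^2\|\bv\|^2}{2y'+o(1)} .
\]
So \eqref{sel} holds for $Z=\{z^{(k)}\}$, and Proposition \ref{select} applies.

\smallskip
\noindent\emph{Step 2. Choice of the weights.}

Suppose that $\lambda_1,\dots,\lambda_k$ have been chosen. Let $\mathcal K_k$ be the compact set of pairs $(W,\bx(0))$ with $W$ doubly stochastic, $\beta\le1-1/k$ and $\|\bx(0)\|\le k$. By Step 1, for each such pair the run of stage $k$ satisfies
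\begin{equation}\label{visit}
|\bar\eta(t)-(-1)^k|<1/4
\end{equation}
at some time $t\ge k$. For fixed $t$ this is an open condition on the pair. By compactness, $t$ can be taken in an interval $[k,T_k]$ that is the same for all of $\mathcal K_k$.

Changing all gradients by at most $\varepsilon$ changes the iterates up to time $T_k$ by at most $\varepsilon A_1(T_k)e^{L'A_1(T_k)}$. Whatever the later weights are, we have $|\nabla f_i-\nabla f_i^{(k)}|\le4\lambda_{k+1}\sup\chi'$. We choose $\lambda_{k+1}$ so small that the resulting change of the iterates is less than $1/4$.

\smallskip
Every pair $(W,\bx(0))$ belongs to $\mathcal K_k$ for all large $k$. By \eqref{visit}, the run with the costs $f_i$ therefore has $\bar\eta(t)>1/2$ infinitely often and $\bar\eta(t)<-1/2$ infinitely often. Proposition \ref{select} with $Z=S$ gives $\dist(\bar x(t),S)\to0$. Then $P(t)$ is bounded, and \eqref{rho} shows that $x_i(t)-\bar x(t)\to0$. The theorem follows.
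\end{proof}

\section{Convergence Analysis}\label{sec5}
This section proves the upper bound in \eqref{rate3}. Put
\[
e(t)=\frac{A_3(t+1)}{A_1(t+1)} .
\]
This is a weighted average of $\alpha(0)^2,\dots,\alpha(t)^2$, so $e$ is non-increasing and $\alpha(t)^2\le e(t)$. Since $A_1(t+1)/(t+1)$ is non-increasing, $(t+1)e(t)$ is non-decreasing. Hence
\begin{equation}\label{slow}
e(j)\le(s-j+1)\,e(s)\qquad\text{for }0\le j\le s .
\end{equation}

\begin{prop}\label{upper3}
If $\alpha(t)^2\log t\to0$, then $\cE_3(t+1)\le Ce(t)$ for all $t\ge0$.
\end{prop}

\begin{proof}
Fix a horizon $n$. Let $M=\max_{t\le n}P(t)/e(t)$, and let $T\le n$ attain this maximum. We show that $M\le C$.

Let $s$ be the first index with $A_1(s+1)\ge\frac12A_1(T+1)$. For $s\le t\le T$ put
\[
\Sigma_t=\sum_{j=t}^T\alpha(j),\qquad\theta_t=\frac{\alpha(t)}{\Sigma_t}\in(0,1].
\]
The choice of $s$ gives
\begin{equation}\label{mid}
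\tfrac12A_1(T+1)\le\Sigma_s\le2(s+1)\alpha(0),\qquad e(s)\le2e(T).
\end{equation}
For bounded $T$ the claim follows from \eqref{crude}. Since $s\to\infty$ as $T\to\infty$, we may assume that $s\ge t_0$ is large. Below, $o(1)$ denotes a quantity that tends to zero as $s\to\infty$ and depends on neither $M$, $n$ nor the particular costs.

\smallskip
\noindent\emph{Step 1. The residual disagreement.}
We iterate \eqref{rho}, using $P(j)\le Me(j)$, $\delta(j)\le\sqrt{e(j)}$ and then \eqref{slow}. This gives
\begin{equation}\label{rhos}
\begin{split}
\rho(s)&\le C\gamma^s+C\sum_{j<s}\gamma^{s-j}\sqrt{e(j)}\,\big(1+\alpha(j)\sqrt M\big)\\
&\le\big(C+o(1)\sqrt M\big)\sqrt{e(s)} .
\end{split}
\end{equation}
Define the non-increasing sequence $B(t)=\alpha(t)\sqrt{8LMe(t)}/(1-\gamma)$, and put $\zeta(t)=\max\{\rho(t)-B(t),0\}$. For $s\le t<T$, \eqref{rho} yields
\[
\zeta(t+1)\le\gamma\zeta(t)+B(t)-B(t+1)+\|\bv\|\delta(t).
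\]
Summing and using \eqref{rhos}, we get
\[
(1-\gamma)\sum_{t=s}^T\zeta(t)\le\rho(s)+B(s)+\|\bv\|\alpha(s)\le\big(C+o(1)\sqrt M\big)\sqrt{e(s)} .
\]
Next, $\alpha(t)\le\min\{\alpha(s),\Sigma_t\}$ implies $\alpha(t)^2/\Sigma_t\le\alpha(s)^2/\max\{\Sigma_t,\alpha(s)\}$. Therefore
\[
\sum_{t=s}^T\theta_t\alpha(t)^2\le\alpha(s)^2\int_0^{\Sigma_s}\frac{du}{\max\{u,\alpha(s)\}}
=\alpha(s)^2\Big(1+\log\frac{\Sigma_s}{\alpha(s)}\Big)=o(1),
\]
by \eqref{mid} and the hypothesis on the stepsize. Since $\rho\le\zeta+B$, the last two estimates give
\begin{equation}\label{err}
\sum_{t=s}^T\theta_t\rho(t)^2\le2\Big(\sum_{t=s}^T\zeta(t)\Big)^2+2\sum_{t=s}^T\theta_tB(t)^2\le\big(C+o(1)M\big)e(s).
\end{equation}

\smallskip
\noindent\emph{Step 2. Moving reference points.}
Following \cite{ZG}, define
\[
z_s=x_*,\qquad z_{t+1}=(1-\theta_t)z_t+\theta_t\bar x(t+1).
\]
Since $\theta_T=1$, we have $z_{T+1}=\bar x(T+1)$. Put $G_t=|\bar x(t)-z_t|^2/(2\Sigma_t)$ for $t\le T$, and $G_{T+1}=0$. For $t<T$ we have $1-\theta_t=\Sigma_{t+1}/\Sigma_t$, so that for all $s\le t\le T$,
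\[
G_{t+1}\le\frac{|\bar x(t+1)-z_t|^2}{2\Sigma_t}.
\]
Convexity of $\phi_{\alpha(t)}$ and \eqref{three} with $z=z_t$ now give
\begin{equation}\label{move}
\phi_{\alpha(t)}(z_{t+1})+G_{t+1}\le\phi_{\alpha(t)}(z_t)+G_t+\frac L2\theta_t\rho(t)^2 .
\end{equation}
Set
\[
V_t=\phi_{\alpha(t)}(z_t)+G_t+\frac L2\sum_{j=t}^T\theta_j\rho(j)^2 .
\]
For $t<T$, \eqref{move} and \eqref{shift} show that $\sqrt{V_{t+1}}\le\sqrt{V_t}+\kappa\delta(t)$. For $t=T$, \eqref{move} says that $P(T)\le V_T$. Hence
\[
P(T)\le2V_s+2\kappa^2\alpha(s)^2 .
\]

\smallskip
\noindent\emph{Step 3. Conclusion.}
We have $\phi_{\alpha(s)}(x_*)\le\kappa^2e(s)$ by \eqref{shift}, and $G_s\le Ce(T)$ by \eqref{radius} and \eqref{mid}. Together with \eqref{err} and $e(s)\le2e(T)$, this yields
\[
Me(T)=P(T)\le\big(C+o(1)M\big)e(T).
\]
For large $s$ the term $o(1)$ is at most $1/2$, so $M\le C$. As $n$ was arbitrary, $P(t)\le Ce(t)$ for all $t$. The computation \eqref{rhos} then gives $\rho(t)\le C\sqrt{e(t)}$ for all $t$. Finally, by \eqref{shift} and the Lipschitz continuity of $\sqrt{f-f_*}$,
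\[
\sqrt{f(x_i(t+1))-f_*}\le\sqrt{P(t)}+\kappa\alpha(t)+\sqrt{Lm/2}\,\big(\rho(t+1)+\alpha(t)\|\bv\|\big)\le C\sqrt{e(t)} .\qedhere
\]
\end{proof}

\section{Non-convex local costs and proofs of the main results}\label{sec6}
Without local convexity, the disagreement acts on the mean at first order rather than second order. The upper bound starts from the two sequential inequalities of \cite[Section 3]{CK}, taken with strong convexity constant zero.

\begin{prop}\label{upper2}
The upper bound in \eqref{rate2} holds. If $\sum\alpha(t)^2<\infty$, then for costs in $\cF_2$ all $x_i(t)$ converge to a common point of $S$.
\end{prop}

\begin{proof}
By \eqref{crude} we may assume $T>t_0$. Put $E(t)=\|\bx(t)-\bar\bx(t)\|$ and $\Delta(t)=|\bar x(t)-x_*|$. The average of the gradients $\nabla f_i(x_i)$ differs from $\nabla f(\bar x)$ by at most $LE$, and $\|(\nabla f_i(x_i))_i\|\le LE+L\Delta+D$. For $t\ge t_0$ the map $x\mapsto x-\alpha(t)\nabla f(x)$ is nonexpansive. Hence
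\begin{equation}\label{two}
\begin{split}
\Delta(t+1)&\le\Delta(t)+L\alpha(t)E(t),\\
E(t+1)&\le\gamma E(t)+\alpha(t)\big(L\Delta(t)+D\big).
\end{split}
\end{equation}
It follows that $H(t)=1+\Delta(t)+\frac L{1-\gamma}\alpha(t)E(t)$ satisfies
\begin{equation}\label{H}
H(t+1)\le\big(1+C\alpha(t)^2\big)H(t).
\end{equation}
Let $\Gamma$ denote any quantity of the form $Ce^{CA_2(T)}$. For $t\le T$, \eqref{H} and \eqref{two} give
\begin{equation}\label{E}
\Delta(t)\le\Gamma,\qquad E(t)^2\le C\gamma^t+\Gamma\sum_{j<t}\gamma^{t-j}\alpha(j)^2 .
\end{equation}
In particular $\sum_{t\le T}E(t)^2\le\Gamma$. Since $\alpha(j)A_1(T)\le A_2(T)+(T-j)\alpha(0)^2$ for $j<T$, we also get $A_1(T)E(T)^2\le\Gamma$.

Smoothness and convexity of $f$, used at $\bar x(t)$ as in Lemma \ref{lem1}, give for every $z$
\[
f(\bar x(t+1))\le f(z)+\frac{|\bar x(t)-z|^2-|\bar x(t+1)-z|^2}{2\alpha(t)}+LE(t)\,|\bar x(t+1)-z| .
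\]
The choice $z=\bar x(t)$ shows that $f(\bar x(t+1))\le f(\bar x(t))+\frac12L^2\alpha(t)E(t)^2$. We add $A_1(t)$ times this inequality to $\alpha(t)$ times the one for $z=x_*$. For $\Lambda(t)=A_1(t)(f(\bar x(t))-f_*)+\frac12\Delta(t)^2$ we obtain
\[
\Lambda(t+1)\le\Lambda(t)+\tfrac12L^2A_1(t)\alpha(t)E(t)^2+L\alpha(t)E(t)\Delta(t+1).
\]
Here $A_1(t)\alpha(t)\le A_2(T)$. Summation and the Cauchy--Schwarz inequality give $\Lambda(T)\le\Gamma$. Therefore
\[
f(x_i(T))-f_*\le2\big(f(\bar x(T))-f_*\big)+LmE(T)^2\le\Gamma/A_1(T).
\]

Suppose now that $\sum\alpha(t)^2<\infty$. Then $E(t)\to0$ by \eqref{E} and $H(t)$ converges by \eqref{H}, so $|\bar x(t)-x_*|$ converges. This applies to every $x_*\in S$, with suitable $R$ and $D$. Since $f(\bar x(t))\to f_*$, the sequence $\bar x(t)$ has a cluster point in $S$, and all $x_i(t)$ converge to it.
\end{proof}

For the lower bound we extend the two-agent quadratic example of \cite[Section 4.1]{CK} to arbitrary networks and diminishing stepsizes.

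\begin{prop}\label{lower2}
The lower bound in \eqref{rate2} holds. If $\sum\alpha(t)^2=\infty$, then the iterates are unbounded for some costs in $\cF_2$ and some initial point.
\end{prop}

\begin{proof}
Let $\sigma$ be as in Subsection \ref{sec41}. For $\lambda\in[0,1]$ and $0<\ep\le L/2$ consider
\[
f_i(x)=\frac\ep2(\sigma_i+\lambda)x^2,\qquad x\in\R,\qquad x_i(0)=R .
\]
Then $f(x)=\ep\lambda x^2/2$ is convex, and \eqref{RD} holds with $x_*=0$. Below, $\ep$ is taken small in terms of $W$ and $\alpha(0)$ only.

Put $\tau(t)=\ep\alpha(t)$ and $\bu=\bx-\bar\bx$, and let $\langle\cdot,\cdot\rangle$ be the inner product of the norm $\|\cdot\|$ on $\R^m$. The scheme reads
\[
\bar x^+=(1-\lambda\tau)\bar x-\tau\langle\sigma,\bu\rangle,\qquad
\bu^+=W\bu-\tau\bar x\sigma-\tau(I-J)(\operatorname{diag}\sigma+\lambda I)\bu .
\]
Let $\vartheta=2\tau(0)/(1-\beta)$ and assume $\tau(0)\le(1-\beta)/8$. If $\bar x>0$ and $\|\bu\|\le\vartheta\bar x$, then
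\[
\bar x^+\ge(1-2\tau)\bar x,\qquad\|\bu^+\|\le\big((\beta+2\tau)\vartheta+\tau\big)\bar x\le\vartheta(1-2\tau)\bar x .
\]
By induction, $\bar x>0$ and $\|\bu\|\le\vartheta\bar x$ at all times.

Let $\mathbf b\in\R^m$ be the vector of mean zero with $(I-W^T)\mathbf b=\sigma$. Then $k=\langle\mathbf b,\sigma\rangle\ge(1-\beta)\|\mathbf b\|^2>0$. In the update of $X=\bar x-\tau\langle\mathbf b,\bu\rangle$ the terms $\tau\langle\sigma,\bu\rangle$ cancel, and we find
\[
X^+=X-\lambda\tau\bar x+k\tau^2\bar x+\tau^2\langle\mathbf b,(\operatorname{diag}\sigma+\lambda I)\bu\rangle+(\tau-\tau^+)\langle\mathbf b,\bu^+\rangle .
\]
For small $\ep$ we have $X/2\le\bar x\le2X$ and $2\vartheta\|\mathbf b\|\le\min\{k/2,1\}$. Hence
\[
X^+\ge\Big(1+\frac k4\tau^2-2\lambda\tau-(\tau-\tau^+)\Big)X .
\]
We decrease $\ep$ once more and use $1+a-b\ge e^{a/2-2b}$ for $a,b\in[0,1/4]$. This gives
\[
\bar x(T)\ge\frac R2\exp\Big(\frac{k\ep^2}8A_2(T)-4\lambda\ep A_1(T)-2\ep\alpha(0)\Big).
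\]
For $\lambda=0$ this proves the second assertion. For $\lambda=\alpha(0)/A_1(T)$ it gives
\[
\max_if(x_i(T))\ge\frac{\ep\lambda}2\bar x(T)^2\ge c\,\frac{e^{cA_2(T)}}{A_1(T)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{main1} and \ref{main2}]
Theorem \ref{main2} collects Propositions \ref{lower3}(ii), \ref{upper3}, \ref{upper2} and \ref{lower2}.

In Theorem \ref{main1}, (a) implies (b) by Theorem \ref{conv} and Proposition \ref{upper2}. Clearly (b) implies (c), and (c) implies (a) by Propositions \ref{lower3}(i) and \ref{lower2}. If (a) holds, monotonicity gives $\alpha(t)=O(t^{-1/q})$. The upper bounds of Theorem \ref{main2} then apply and yield (d). Its lower bounds show that (d) implies (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If the series converges, take
\[
\alpha(t)=\frac1{(t+1)^{1/q}\,\omega(t+1)}+\frac1{t+1}.
\]
This stepsize satisfies Assumption \ref{a3} and $\sum\alpha(t)^q<\infty$, and $A_1(T)\ge T^{1-1/q}/\omega(T)$. Theorem \ref{main1}(d) gives the rate.

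Conversely, suppose that some stepsize achieves the rate. By Theorem \ref{main2} we have $\cE_q(T)\ge cA_q(T)/A_1(T)$ for both values of $q$. So there is a constant $C'$ such that, for $T\ge2$,
\[
\frac1{T^{1/q}\omega(T)}\le C'\,\frac{A_1(T)}{TA_q(T)}\le\frac{C'}T\sum_{t<T}\frac{\alpha(t)}{A_q(t+1)} .
\]
The sequence $\alpha(t)/A_q(t+1)$ belongs to $\ell^q$, because
\[
\sum_{t\ge1}\frac{\alpha(t)^q}{A_q(t+1)^q}\le\int_{A_q(1)}^\infty\frac{du}{u^q}<\infty .
\]
By Hardy's inequality, the running averages of a sequence in $\ell^q$ also belong to $\ell^q$. Hence $\sum_T1/(T\omega(T)^q)<\infty$.
\end{proof}

\section{Conclusion}
Without strong convexity, the behavior of DGD with a non-increasing stepsize is governed by a single series. It is $\sum\alpha(t)^3$ when the local costs are convex, and $\sum\alpha(t)^2$ when only their average is. On every network, convergence of this series is equivalent to boundedness of the iterates, to their convergence, and to the centralized rate. Local convexity plays no role in the rate of \cite{CK}, but here it separates the best attainable exponents $2/3$ and $1/2$.

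We have not tracked the dependence of the constants on the network. We also do not know whether the condition $\alpha(t)^2\log t\to0$ is needed for the upper bound in \eqref{rate3}.

\end{document}
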